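# Can Value-Based Imitation Be Horizon-Free? Minimax Rates and the Role of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that can represent the expert's policy needs a number of demonstrations that does not grow with the horizon. Viano et al. (2026) showed that, with an interactive expert, it is enough to represent the expert's value function. They asked whether horizon-free learning survives under this assumption.

We show that in general it does not, and we determine the minimax number of fully labeled episodes. Let the total reward be at most one, with $A$ actions, horizon $H$, and a value class of size $N\ge\mathrm{poly}(H/\varepsilon)$. Learning a Markov policy within $\varepsilon$ of the expert takes $\Theta((\varepsilon^{-2}+H/\varepsilon)\log N)$ episodes. Although the environment is fully observed and the expert is Markov, policies with memory are cheaper to learn. For them the term $H/\varepsilon$ becomes $\min\{H/\varepsilon,\sqrt{AH}/\varepsilon^{3/2}\}$, which is tight up to a factor $\sqrt{\log(1/\varepsilon)}$. If the expert is also optimal, the rate is $\Theta(\min\{A,H\}\log N/\varepsilon)$.

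## 1 Introduction

A central question in imitation learning (IL) is whether long tasks need more supervision than short ones. For policy-based IL the answer is no. Suppose the total reward is at most one and a class $\Pi$ contains the expert's policy. Then behavior cloning needs $O(\log|\Pi|/\varepsilon^2)$ trajectories, or $O(\log|\Pi|/\varepsilon)$ for a deterministic expert, whatever the horizon and the number of actions (Foster et al., 2024).

A small student often cannot represent its teacher's policy. Viano et al. (2026) proposed assuming only that a class $\mathcal Q$ contains the expert's action-value function. They proved that this suffices with on-policy expert queries and fails offline. Their best guarantee uses $\widetilde O(H^3\log|\mathcal Q|/\varepsilon^2)$ rollouts, and they left open whether polynomial dependence on $H$ is intrinsic to value-based IL. We answer this question.

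> *Replacing policy realizability by value realizability has an unavoidable price that is polynomial in the horizon. The size of the price depends on whether the learned policy remembers its own trajectory.*

| | Markov output | Output with memory |
|---|---|---|
| Optimal expert | $\dfrac{H}{\varepsilon}$ | $\dfrac{\min\{A,H\}}{\varepsilon}$ |
| Arbitrary expert | $\dfrac1{\varepsilon^2}+\dfrac H\varepsilon$ | $\dfrac1{\varepsilon^2}+\min\Big\{\dfrac H\varepsilon,\dfrac{\sqrt{AH}}{\varepsilon^{3/2}}\Big\}$ |

**Table 1.** Minimax number of labeled episodes, divided by the logarithm of the class size (Theorem 4.2). The lower right entry is tight up to $\sqrt{\log(1/\varepsilon)}$. The others are tight up to constants.

**Memory reduces the price of the horizon (Section 3).** We give algorithms for all four entries of Table 1. Even with Markov policies, the horizon enters only through a term of order $1/\varepsilon$. For fixed $A$ and $\varepsilon$, memory lowers the dependence from $H$ to $\sqrt H$, and removes it when the expert is optimal.

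**Horizon dependence is necessary (Section 4).** We prove matching lower bounds. With two actions, a deterministic expert, a single terminal reward and constant accuracy, every algorithm needs $\Omega(\sqrt H\log|\mathcal Q|)$ episodes in the worst case, although each episode supplies $H$ labels.

**The price is paid for autonomy (Section 5).** A learner that keeps seeing the expert's label after each of its actions has horizon-free regret. The horizon enters only when the policy must run on its own.

## 2 Problem Setting: Counting Labeled Episodes

### 2.1 Imitation Learning

**Episodic MDPs.** An MDP has a finite state space $\mathcal X$, an action set of size $A\ge2$, a horizon $H$, an initial distribution, transitions $P_h$ and rewards $r_h\ge0$. The total reward of every feasible trajectory is at most one.

A *policy* draws $a_h$ from a distribution that may depend on $(x_1,a_1,\dots,x_h)$. It is *Markov* if this distribution depends only on $(h,x_h)$. Its expected return is $J^\pi$.

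The expert $\pi_{\mathtt E}$ is a Markov policy with return $J^{\mathtt E}$ and value functions $V^{\mathtt E}$ and $Q^{\mathtt E}$. It is *optimal* if at every $(h,x)$ it plays only maximizers of $Q^{\mathtt E}_h(x,\cdot)$. We write
$$\mathrm{Gap}(\pi)=J^{\mathtt E}-J^\pi\in[-1,1].$$

**Interaction.** The learner does not know the MDP and never observes rewards. It runs $n$ episodes and receives a label $e_h\sim\pi_{\mathtt E,h}(\cdot\mid x_h)$ at every state it visits. It then outputs a policy $\pi_{\mathtt{out}}$, which is evaluated without labels.

### 2.2 Value-Based Imitation Learning

**Assumption 2.1** ($Q^{\mathtt E}$-realizability; Viano et al., 2026). *The learner knows a class $\mathcal Q$ of at most $N\ge 2$ functions $f=(f_h)_{h\le H}$, with values in $[0,1]$, that contains $Q^{\mathtt E}$.*

We call the elements of $\mathcal Q$ *candidates*. Let $n^\star$ be the least $n$ such that, for every $\mathcal X$ and $\mathcal Q$, some algorithm achieves $\mathbb E\,\mathrm{Gap}(\pi_{\mathtt{out}})\le\varepsilon$ on all instances satisfying Assumption 2.1. There are four versions of $n^\star$, according to whether the expert is promised to be optimal and whether $\pi_{\mathtt{out}}$ must be Markov.

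**Comparison with related settings.** We count episodes because that is the unit in which behavior cloning is horizon-free. With Markov outputs, our upper bounds follow the interactive protocol of Viano et al. exactly. Our lower bounds also allow the learner to react to labels within a training episode, so they cover expert demonstrations too. Appendix A discusses further related work.

## 3 Memory Reduces the Price of the Horizon

All our algorithms share one outer loop. It takes a *rule*, which maps a distribution $w$ on $\mathcal Q$ to a policy $\pi_w$. It also takes a formula for *multipliers* $M(f)\ge0$, computed from one labeled episode.

> **Algorithm 1.** Set $W_1(f)=1/|\mathcal Q|$. For $k=1,\dots,n$:
> 1. Normalize $W_k$ to a distribution $w_k$.
> 2. Run $\pi_k=\pi_{w_k}$ for one episode and collect the labels.
> 3. Compute the multipliers $M_k$ and set $W_{k+1}(f)=W_k(f)M_k(f)$.
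>
> Output $\pi_k$ for a uniformly random $k$.

The multipliers are chosen so that the total weight barely grows, while the weight of $Q^{\mathtt E}$ grows whenever the learner falls behind the expert.

The difficulty is that a candidate can lose its weight only once per episode, yet it can sway the learner at all $H$ steps. Memory lets the learner limit this influence without seeing labels.

### 3.1 Optimal Experts

**Algorithm design.** Along an episode, define
$$c^f_h(a)=\max_b f_h(x_h,b)-f_h(x_h,a),\qquad \rho^f_h=\prod_{i\le h}\big(1-c^f_i(a_i)\big),\qquad \ell(f)=1-\rho^f_H .$$
The labels refute the candidates in $S=\{f: c^f_h(e_h)>0\text{ for some }h\}$. We use the multipliers
$$M(f)=\mathbf 1\{f\notin S\}\,\big(1+\ell(f)/B\big)$$
with one of two rules.

- *Greedy rule* (Markov, $B=H$). Play a maximizer of $\sum_f w(f)f_h(x_h,a)$.
- *Harmonic rule* (memory, $B=A$). Let $C_h(a)=\sum_f w(f)\rho^f_{h-1}c^f_h(a)$. Play an action with $C_h(a)=0$ if there is one. Otherwise play $a$ with probability proportional to $1/C_h(a)$.

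**Theorem 3.1** (Optimal experts). *Let Assumption 2.1 hold and let the expert be optimal. With either rule, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Gap}(\pi_{\mathtt{out}})\le\frac{4B\log N}{n}.$$

The harmonic rule is horizon-free because the factor $\rho^f_{h-1}$ discounts the candidates that the learner has already acted against.

### 3.2 Arbitrary Experts

**Algorithm design.** Labels from a suboptimal expert need not refute any candidate outright. For each candidate $f$, with the dependence on $f$ suppressed, let
$$z_0=1,\qquad z_h=f_h(x_h,a_h),\qquad \xi_h(a)=f_h(x_h,a)-z_{h-1}.$$
For $f=Q^{\mathtt E}$, the quantity $\sum_h\xi_h(e_h)+1-z_H$ is an unbiased estimate of the gap, but its variance can be of order $H$. We replace $\xi_h$ by a score $u_h$ with a small quadratic bonus that pays for this variance.

Fix $\eta=\varepsilon/8$. Each rule below specifies $u_h$, a stopping time $\tau$ and a number $\Lambda$. The multipliers are $M(f)=1+\beta G(f)$, where
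$$G(f)=\sum_{h\le\tau}u_h(e_h)+1-z_H\mathbf 1\{\tau=H\},\qquad \beta=\min\Big\{\frac\eta{64},\frac1{8\Lambda}\Big\}.\tag{1}$$

*Curved greedy rule* (Markov). Let $F(z)=z+\eta(1-z)^2$. Play a maximizer of $\sum_f w(f)F(f_h(x_h,a))$. Take
$$u_h(a)=F(f_h(x_h,a))-F(z_{h-1}),\qquad \tau=H,\qquad \Lambda=3H.$$

*Budgeted rule* (memory). Let $\gamma=\eta/(AH)$. Every candidate starts the episode with $\eta_0=\eta$, and is *active* at step $h$ if its $\eta_{h-1}\le1/2$. At step $h$:

1. For each candidate compute
$$u_h(a)=\big(1-2\eta_{h-1}(1-z_{h-1})\big)\xi_h(a)+\tfrac12\eta_{h-1}\xi_h(a)^2.$$
Let $U_h(a)$ be the sum of $w(f)u_h(a)$ over the active candidates.
2. Draw $a_h$ from $p_h(a)=\gamma/(\lambda_h-U_h(a))$, where $\lambda_h>\max_aU_h(a)$ is the unique number for which $p_h$ sums to one.
3. For each candidate set $v_h=\sum_a p_h(a)\xi_h(a)^2$ and $\eta_h=\eta_{h-1}(1+v_h/4)$.

This policy uses no labels. To define the multipliers, let $\tau_f$ be the last step at which $f$ is active. Let $\tau_0$ be the first $h$ with $\gamma\sum_{i\le h}1/p_i(e_i)\ge1$, or $H$ if there is none. Take
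$$\tau=\min\{\tau_f,\tau_0\},\qquad \Lambda=3+3\sqrt{AH\log(1/\eta)/\eta}.$$

**Theorem 3.2** (Arbitrary experts). *Let Assumption 2.1 hold and let $\varepsilon\in(0,1/2]$. With either rule, Algorithm 1 achieves $\mathbb E\,\mathrm{Gap}(\pi_{\mathtt{out}})\le\varepsilon$ once $n\ge2\log N/(\beta\varepsilon)$. For the curved greedy and budgeted rules, respectively, this number is*
$$O\Big(\Big(\frac1{\varepsilon^2}+\frac H\varepsilon\Big)\log N\Big)\qquad\text{and}\qquad O\Big(\Big(\frac1{\varepsilon^2}+\frac{\sqrt{AH\log(1/\varepsilon)}}{\varepsilon^{3/2}}\Big)\log N\Big).$$

The budgeted rule retires a candidate once its values have fluctuated too much under the learner's own action distribution. Until then, the Cauchy–Schwarz inequality bounds its exposure to the unseen labels.

Both theorems also hold with probability $1-\delta$ for the mixture that redraws $k$ at the start of every episode, with $\log(4N/\delta^2)$ in place of $\log N$.

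By rescaling, a total reward bound $Q_{\max}$ replaces $\varepsilon$ by $\varepsilon/Q_{\max}$. For dense rewards ($Q_{\max}=H$) and $\varepsilon\le1/2$, a Markov policy is therefore learned from $O(H^2\log N/\varepsilon^2)$ episodes. This matches the guarantee for behavior cloning under policy realizability.

## 4 Horizon Dependence Is Necessary for Value-Based Imitation

**Theorem 4.1** (Lower bounds). *Let $A\ge2$, $H\ge1$, $0<\varepsilon\le10^{-4}$ and $N\ge(H/\varepsilon)^5$. For a universal constant $c>0$, the following hold even if the expert is deterministic.*

*(a) For optimal experts and Markov outputs, $n^\star\ge cH\log N/\varepsilon$.*

*(b) For optimal experts and arbitrary outputs, $n^\star\ge c\min\{A,H\}\log N/\varepsilon$.*

*(c) For arbitrary experts and arbitrary outputs,*
$$n^\star\ge c\Big(\frac1{\varepsilon^2}+\min\Big\{\frac H\varepsilon,\frac{\sqrt{AH}}{\varepsilon^{3/2}}\Big\}\Big)\log N .$$

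*In (b) and (c), feasible trajectories are rewarded only at the last step.*

Since the experts are deterministic, access to their full action distributions would not help. Combining Theorems 3.1, 3.2 and 4.1 gives the main result.

**Theorem 4.2** (Minimax rates). *In the parameter range of Theorem 4.1, $n^\star/\log N$ equals the corresponding entry of Table 1 up to universal constants, except that the upper bound for the lower right entry has $\sqrt{AH\log(1/\varepsilon)}$ in place of $\sqrt{AH}$.*

Every policy has a Markov policy with the same return, so the advantage of memory is purely statistical. It is nevertheless a factor of order $H$ for an optimal expert with two actions.

**Intuition.** In the hard instances, each episode sorts the candidates into $m$ types. The expert may know one type $s$ that is false, and all its labels together reveal only $s$. Such an episode removes just a $1/m$ fraction of the candidates. The expert succeeds by repeatedly sacrificing type $s$, whereas a learner that cannot identify $s$ risks sacrificing the true type.

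For (c), each type holds an account. A *trade* moves value between accounts and costs a small fee. In rare episodes the expert drains account $s$, which benefits the other types on average. The learner can neither recognize these episodes nor find $s$.

The delicate point is to keep all accounts in $[0,1]$ under every adaptive policy. We make each trade orthogonal to the current vector of accounts. That vector then grows only like the square root of the number of trades, which is the source of the factor $\sqrt H$.

## 5 Supervised Operation Is Horizon-Free

The lower bounds concern a policy that runs without the expert. They disappear if labels keep arriving, even when each label comes too late to be copied.

**Proposition 5.1.** *Let Assumption 2.1 hold, and let $e_h$ be revealed just after $a_h$ is played. There is a learner whose total rewards $R_1,\dots,R_n$ in its $n$ episodes satisfy*
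$$\mathbb E\sum_{k=1}^n(J^{\mathtt E}-R_k)\le6\sqrt{n\log N}.$$

By Theorem 4.1, no conversion of this learner into a stand-alone policy can preserve its rate.

## 6 Conclusion

Value realizability gives a horizon-free guarantee when the expert is optimal, the action set is bounded and the learned policy has memory. Dropping any one of these three conditions forces polynomial dependence on $H$.

Two limitations remain. One entry of Table 1 has a gap of $\sqrt{\log(1/\varepsilon)}$. Our algorithms also enumerate $\mathcal Q$ at every step, and we do not know whether oracle-efficient algorithms can attain the same rates.

## Appendix A. Additional Related Work

**Value-based imitation.** Reweighting candidate objectives goes back to Syed and Schapire (2007). The greedy rule is the one used by $Q$-OVI (Viano et al., 2026). For $H=1$, Joshi et al. (2026) obtain the rates $\log N/\varepsilon$ and $\log N/\varepsilon^2$. Our multiplier for optimal experts extends theirs, which deletes refuted candidates and boosts those under which the learner erred. The $\log N/\varepsilon^2$ lower bound for $H=1$ is due to Chakraborty and Ma (2026). We rederive that term only for completeness.

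**Horizon and memory.** Under policy realizability, label noise can force dependence on the horizon (Sriraman et al., 2026; Lee et al., 2026). Our labels are noiseless. Lazzati and Metelli (2025) need non-Markov policies to match return distributions, which is a question of expressivity.

**Techniques.** The harmonic rule adapts the Harmonic algorithm of Raghavan and Snir (1994), and Appendix D.3 resembles the adaptive-adversary lower bound for paging. The budgeted rule samples by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Multipliers of the form $1+\beta G$ come from Cesa-Bianchi et al. (2007). Controlling variance through squared values is familiar from horizon-free reinforcement learning (Zhang et al., 2021). Hiding independent parameters at rarely visited states is standard in IL lower bounds (Rajaraman et al., 2020).

## Appendix B. Technical Tools

Write $f^\star=Q^{\mathtt E}$. Within an episode, let $\mathcal F_h$ be generated by $(x_i,e_i,a_i)_{i\le h}$, let $r_h=r_h(x_h,a_h)$, and let $R=\sum_{h=1}^H r_h$. Set $r_0=1-J^{\mathtt E}\ge0$. For the candidate $f^\star$, the Bellman equations read
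$$\mathbb E[\xi_h(e_h)\mid\mathcal F_{h-1}]=-r_{h-1}\quad(1\le h\le H),\qquad z_H=r_H.\tag{2}$$
Telescoping gives the performance difference lemma (Kakade and Langford, 2002). For $0\le h<H$,
$$\mathbb E\Big[\sum_{i>h}\big(f^\star_i(x_i,e_i)-f^\star_i(x_i,a_i)\big)\,\Big|\,\mathcal F_h\Big]=\mathbb E\Big[V^{\mathtt E}_{h+1}(x_{h+1})-\sum_{i>h}r_i\,\Big|\,\mathcal F_h\Big]\le1.\tag{3}$$
For $h=0$ this quantity is the gap of the policy being run.

**Lemma B.1** (Reweighting). *Let $\beta>0$. Suppose that for every $w$, an episode of $\pi_w$ satisfies $M(f^\star)>0$ and*
$$\mathbb E\sum_f w(f)M(f)\le1+\beta\alpha,\qquad \mathbb E\frac1{M(f^\star)}\le1-\beta\big(\mathrm{Gap}(\pi_w)-\alpha'\big).$$
*Then $\frac1n\sum_k\mathrm{Gap}(\pi_k)$ has expectation at most $\alpha+\alpha'+\log N/(\beta n)$. With probability at least $1-\delta$, it is at most $\alpha+\alpha'+\log(4N/\delta^2)/(\beta n)$.*

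**Proof.** Define
$$Z=e^{-n\beta\alpha}\sum_fW_{n+1}(f),\qquad Z'=\prod_{k=1}^n\frac{\exp\big(\beta(\mathrm{Gap}(\pi_k)-\alpha')\big)}{M_k(f^\star)}.$$
Conditioning on one episode at a time and using $1+x\le e^x$ gives $\mathbb EZ\le1$ and $\mathbb EZ'\le1$. Moreover,
$$\prod_kM_k(f^\star)\le N\,W_{n+1}(f^\star)\le Ne^{n\beta\alpha}Z.$$
Hence
$$\beta\sum_k\big(\mathrm{Gap}(\pi_k)-\alpha-\alpha'\big)\le\log N+\log Z+\log Z'.$$
Jensen's inequality gives the first claim and Markov's inequality the second. ∎

## Appendix C. Proofs from Section 3

### C.1 Proof of Theorem 3.1 (Optimal Experts)

**Controlling the total weight.** Telescoping gives $\ell(f)=\sum_h\rho^f_{h-1}c^f_h(a_h)\in[0,1]$. We claim that
$$\mathbb E\sum_fw(f)\ell(f)\le B\,\mathbb E\,w(S).\tag{4}$$
For the greedy rule,
$$\sum_fw(f)\ell(f)\le\sum_{h,f}w(f)c_h^f(a_h)\le\sum_{h,f}w(f)c^f_h(e_h)\le H\,w(S).$$

For the harmonic rule, let $p_h$ be the distribution of $a_h$. The product $p_h(a)C_h(a)$ is the same for all actions $a$. Conditionally on $(\mathcal F_{h-1},x_h,e_h)$, the action $a_h$ still has law $p_h$. Therefore
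$$\mathbb E\,C_h(a_h)=A\,\mathbb E\big[p_h(e_h)C_h(e_h)\big]=A\,\mathbb E\big[\mathbf 1\{a_h=e_h\}C_h(a_h)\big].$$
Now $\sum_hC_h(a_h)=\sum_fw(f)\ell(f)$. At a step with $a_h=e_h$, only candidates in $S$ contribute to $C_h(a_h)$, so
$$\sum_h\mathbf 1\{a_h=e_h\}C_h(a_h)\le\sum_{f\in S}w(f)\ell(f)\le w(S).$$
This proves (4) for both rules. It follows that $\mathbb E\sum_fw(f)M(f)\le1$.

**Controlling the true candidate.** Since the expert is optimal, $f^\star\notin S$. Write $c_h=c_h^{f^\star}(a_h)$ and $\rho_h=\rho_h^{f^\star}$. Then $c_h$ is the summand in (3), and
$$\sum_hc_h-\ell(f^\star)=\sum_h(1-\rho_{h-1})c_h=\sum_i\rho_{i-1}c_i\sum_{h>i}c_h .$$
By (3), the right side has expectation at most $\mathbb E\,\ell(f^\star)$. Thus $\mathrm{Gap}(\pi_w)\le2\,\mathbb E\,\ell(f^\star)$.

Using $1/(1+x)\le1-x/2$ on $[0,1]$, we obtain
$$\mathbb E\frac1{M(f^\star)}\le1-\frac{\mathrm{Gap}(\pi_w)}{4B}.$$
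Apply Lemma B.1 with $\beta=1/(4B)$ and $\alpha=\alpha'=0$. ∎

### C.2 Proof of Theorem 3.2 (Arbitrary Experts)

For both rules, $\{h\le\tau\}\in\mathcal F_{h-1}$. On this event,
$$u_h(a)=s_h\xi_h(a)+b_h\xi_h(a)^2,\qquad s_h\in[0,1],\quad b_h\in[\eta/2,1/4],\tag{5}$$
where $s_h$ and $b_h$ are $\mathcal F_{h-1}$-measurable. For the curved greedy rule, $s_h=1-2\eta(1-z_{h-1})$ and $b_h=\eta$. For the budgeted rule, (5) holds because $\eta\le\eta_{h-1}\le1/2$. Since $|\xi_h|\le1$, we also have $|u_h|\le\frac54|\xi_h|$.

**Step 1: $|G(f)|\le\Lambda$ for every candidate.** For the curved greedy rule, $|G|\le\frac54H+1\le3H$.

For the budgeted rule, $\eta_{\tau-1}\le1/2$, and $\log(1+v/4)\ge v/5$ on $[0,1]$. Hence $\sum_{h<\tau}v_h\le5\log(1/\eta)$. The definition of $\tau_0$ gives $\sum_{h<\tau}1/p_h(e_h)\le1/\gamma$. Since $p_h(e_h)\xi_h(e_h)^2\le v_h$, the Cauchy–Schwarz inequality yields
$$\sum_{h<\tau}|\xi_h(e_h)|\le\Big(\sum_{h<\tau}\frac1{p_h(e_h)}\Big)^{1/2}\Big(\sum_{h<\tau}v_h\Big)^{1/2}\le\sqrt{\frac{5AH\log(1/\eta)}\eta}.$$
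Step $\tau$ and the remaining terms of (1) contribute at most $\frac54+1$. As $\frac54\sqrt5<3$, we get $|G|\le\Lambda$. In particular, all multipliers are positive.

**Step 2: $\mathbb E\sum_fw(f)G(f)\le3\eta$.** Under the curved greedy rule, $a_h$ maximizes $\sum_fw(f)u_h(a)$. Therefore
$$\sum_fw(f)\sum_hu_h(e_h)\le\sum_fw(f)\big(F(z_H)-F(1)\big)\le\sum_fw(f)(z_H-1+\eta),$$
which proves the claim for this rule.

For the budgeted rule, $U_h(a)+\gamma/p_h(a)=\lambda_h$ for every $a$. Averaging under $p_h$ gives $\lambda_h=\langle p_h,U_h\rangle+\gamma A$. Take $a=e_h$ and sum up to $\tau_0$. Since $\gamma AH=\eta$, the definition of $\tau_0$ gives
$$\sum_{h\le\tau_0}U_h(e_h)\le\sum_{h\le\tau_0}\langle p_h,U_h\rangle+\eta-\mathbf 1\{\tau_0<H\}.\tag{6}$$

For each candidate define the potential
$$\Phi_h=z_h-\eta_h\psi(z_h),\qquad \psi(z)=2-(1-z)^2\in[1,2].$$
Note that $\psi(z+\xi)=\psi(z)+2(1-z)\xi-\xi^2$. Let $\mathbb E_h$ denote expectation given $(\mathcal F_{h-1},x_h)$, which determines $\eta_h$. Using $\psi\le2$,
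$$\eta_h\,\mathbb E_h\psi(z_h)\le\eta_{h-1}\Big(\mathbb E_h\psi(z_h)+\frac{v_h}2\Big)=\eta_{h-1}\Big(\psi(z_{h-1})+2(1-z_{h-1})\langle p_h,\xi_h\rangle-\frac{v_h}2\Big).$$
Hence $\mathbb E_h[\Phi_h-\Phi_{h-1}]\ge\langle p_h,u_h\rangle$. Summing over $h\le\tau$ and combining with (6),
$$\mathbb E\sum_fw(f)\sum_{h\le\tau}u_h(e_h)\le\sum_fw(f)\,\mathbb E[\Phi_\tau-\Phi_0]+\eta-\mathbb P(\tau_0<H).\tag{7}$$

We have $\Phi_0=1-2\eta$. We also have
$$\Phi_\tau\le z_H\mathbf 1\{\tau=H\}+\mathbf 1\{\tau_0<H\}.$$
If $\tau=H$ or $\tau_0<H$, this follows from $\Phi_\tau\le z_\tau\le1$. Otherwise $\tau=\tau_f<H$, so $\eta_\tau>1/2$, and $\psi(z)\ge2z$ gives $\Phi_\tau\le0$. Substituting into (7) and using (1) proves the claim.

**Step 3: the true candidate gains weight.** Take $f=f^\star$ and define
$$Y=\sum_{h\le\tau}s_h\big(\xi_h(e_h)+r_{h-1}\big),\qquad\Sigma=\sum_{h\le\tau}\xi_h(e_h)^2,\qquad X=Y+J^{\mathtt E}-R.$$
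By (2), $Y$ is a sum of martingale differences with $\mathbb EY^2\le\mathbb E\Sigma$. Hence
$$\mathbb EX=\mathrm{Gap}(\pi_w),\qquad \mathbb EX^2\le2\,\mathbb E\Sigma+2.$$
Rewards are nonnegative, $s_h\le1$ and $z_H=r_H$. So (1) and (5) give
$$G\ge Y+\frac\eta2\Sigma+1-r_0-R=X+\frac\eta2\Sigma.$$

Let $D=G-X\ge\eta\Sigma/2$. We claim that $G^2\le4X^2+2\Lambda D$. This is clear if $|G|\le2|X|$. Otherwise $D=|G-X|\ge|G|/2$, and Step 1 gives $G^2\le2\Lambda D$.

Now use $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, together with $\beta\Lambda\le1/8$ and $16\beta\le\eta/4$:
$$\begin{aligned}
\mathbb E\frac1{1+\beta G}&\le1-\beta\,\mathrm{Gap}(\pi_w)-\frac\beta2\mathbb ED+16\beta^2(\mathbb E\Sigma+1)\\
&\le1-\beta\Big(\mathrm{Gap}(\pi_w)-\frac\eta4\Big).
\end{aligned}$$

**Combining the steps.** Lemma B.1 with $\alpha=3\eta$ and $\alpha'=\eta/4$ gives
$$\mathbb E\,\mathrm{Gap}(\pi_{\mathtt{out}})\le\frac{13}{32}\varepsilon+\frac{\log N}{\beta n}\le\varepsilon.\qquad∎$$

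## Appendix D. Proofs from Section 4

### D.1 From Gadgets to Hard Instances

A *gadget* has a finite state space, *types* $j\in[m]$, and finitely many *secrets* $\theta$.

- Each secret specifies an initial distribution, transitions and a deterministic Markov expert.
- Each type $j$ specifies a reward function, a $[0,1]$-valued function $g^j=(g^j_h)_{h\le H}$, and a distribution $\mu_j$ on secrets.

Whenever $\mu_j(\theta)>0$, the instance $(j,\theta)$ must have total reward at most one. It must also satisfy $Q^{\mathtt E}_h(x,\cdot)=g_h^j(x,\cdot)$ at every $(h,x)$ that some policy can reach.

This equality can always be extended to unreachable pairs. At such a pair, set the reward to $g^j_h(x,a)$, move to a new absorbing state where all rewards and values are zero, and let the expert be greedy for $g^j$. No observation or return changes.

A gadget is *hard* for a set of policies if each of them has expected gap at least $2\varepsilon$ when $j$ is uniform and $\theta\sim\mu_j$. With $\bar\mu=\frac1m\sum_j\mu_j$, its *leakage* is
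$$\chi=\frac1m\sum_{j,\theta}\frac{\mu_j(\theta)^2}{\bar\mu(\theta)}-1.$$

**Lemma D.1** (Amplification). *Suppose a gadget is hard for all policies, $N\ge(4m/\varepsilon^2)^2$, and $n\le\log N/(2\chi)$. Then there is a class of size at most $N$ for which every $n$-episode algorithm has expected gap greater than $\varepsilon$ on some realizable instance. That instance is a disjoint union of instances of the gadget. The same holds for Markov outputs if the gadget is hard for Markov policies.*

**Proof.** *Construction.* A *context* is a pair $(\omega,t)$, where $\omega:[N]\to[m]$ and $t\in[T]$, with $T>4(n+1)^2/\varepsilon$. Each episode draws a uniform context and keeps it as part of the state. For $i\in[N]$, define the candidate
$$f^i_h\big((\omega,t,x),a\big)=g_h^{\omega(i)}(x,a).$$
Draw $i^\star$ uniformly from $[N]$. Then draw $\theta_{\omega,t}\sim\mu_{\omega(i^\star)}$ independently for every context. In context $(\omega,t)$, run the gadget instance $(\omega(i^\star),\theta_{\omega,t})$. Every outcome of these draws is an MDP and an expert with $Q^{\mathtt E}=f^{i^\star}$. It suffices to bound the gap on average over the draws.

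*Fresh secrets.* Let $(\omega_k,t_k,\theta_k)$ be the context and secret of episode $k$, where $k=0$ denotes an independent evaluation episode. The tags $t_0,\dots,t_n$ are distinct except with probability at most $(n+1)^2/T$. We may therefore let every episode draw its secret afresh from $\mu_{\omega_k(i^\star)}$. This changes the expected gap by less than $\varepsilon/2$.

*Reduction to the posterior.* Transitions and labels depend only on the secret. So the output policy is a function of $(\omega_k,t_k,\theta_k)_{k=1}^n$ and independent randomness. Condition on all of these and on $(\omega_0,t_0)$. In the evaluation context the output is now a fixed gadget policy, and it is Markov if the output is.

Let $\nu$ be the conditional law of $j=\omega_0(i^\star)$. Given $j$, the secret $\theta_0$ has law $\mu_j$. By hardness, the conditional expected gap is at least
$$2\varepsilon-\sum_j|\nu(j)-1/m|.$$

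*The posterior is nearly uniform.* Let $\mathbb E_0$ refer to the law under which the $\theta_k$ are i.i.d. from $\bar\mu$ and independent of the contexts. The likelihood ratio of the training data given $i^\star=i$ is
$$L_i=\prod_{k=1}^n\frac{\mu_{\omega_k(i)}(\theta_k)}{\bar\mu(\theta_k)},\qquad\text{with}\qquad \mathbb E_0L_i^2=(1+\chi)^n\le\sqrt N.$$
The values $\omega_0(i)$ are independent and uniform, and independent of the training data. By Bayes' rule and Cauchy–Schwarz,
$$\mathbb E\Big|\nu(j)-\frac1m\Big|=\mathbb E_0\Big|\frac1N\sum_iL_i\Big(\mathbf 1\{\omega_0(i)=j\}-\frac1m\Big)\Big|\le\Big(\frac1{m\sqrt N}\Big)^{1/2}.$$
The sum over $j$ is at most $(m/\sqrt N)^{1/2}\le\varepsilon/2$. The expected gap therefore exceeds $2\varepsilon-\varepsilon/2-\varepsilon/2=\varepsilon$. ∎

All gadgets below have $m\le10H$. The condition on $N$ then follows from $N\ge(H/\varepsilon)^5$ and $\varepsilon\le10^{-4}$.

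**Exclusion secrets.** The next three gadgets use secrets in $\{\bot\}\cup[m]$. For a parameter $q\in(0,1]$, let
$$\mu_j(\bot)=1-q,\qquad\mu_j(j)=0,\qquad\mu_j(s)=\frac q{m-1}\quad(s\ne j).$$
Given $\theta\ne\bot$, the pair $(j,\theta)$ is a uniform pair of distinct types. Since $\bar\mu(s)=q/m$, the leakage is $\chi=q/(m-1)$. A hard gadget of this form therefore gives
$$n^\star>\frac{(m-1)\log N}{2q}.\tag{8}$$

### D.2 Proof of Theorem 4.1(a) (Markov Outputs)

**Construction.** Take $m=H+1$ and $q=4\varepsilon$. We use actions $0$ and $1$, and all other actions are copies of $0$. If $\theta=\bot$, the episode stays in a sink where rewards and all $g^j$ are zero.

If $\theta=s$, the environment lists the other types in a uniformly random order $y_1,\dots,y_H$. The state at step $h$ is $(D,i_0,i_1)$. Here $D$ is the set $\{y_1,\dots,y_{h-1}\}$, and $(i_0,i_1)$ is $(s,y_h)$ in a fresh uniformly random order. Given $s$, this is a Markov chain that actions do not affect.

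Type $j$ has reward $\mathbf 1\{i_a=j\}$. The expert plays the action $a$ with $i_a\ne s$.

**Realizability.** A type $j\ne s$ appears in exactly one pair, and the expert collects its reward there. So the total reward is at most one and the expert is optimal. Its value function is
$$g^j\big((D,i_0,i_1),a\big)=\mathbf 1\{j\notin D\cup\{i_{1-a}\}\}.$$

**Hardness.** Condition on $\theta\ne\bot$, on the step $h$ with $y_h=j$, and on $x_h$. By symmetry, $j$ is equally likely to be $i_0$ or $i_1$. A Markov policy thus earns $1/2$ on average, while the expert earns $1$. Its expected gap is $q/2=2\varepsilon$, and (8) gives $n^\star>H\log N/(8\varepsilon)$. ∎

### D.3 Proof of Theorem 4.1(b) (Optimal Experts)

**Construction.** Take $m=\min\{A,H+1\}$, $q=4\varepsilon$ and action set $[A]$. The states are a sink and the pairs $(D,\mathsf{open})$ and $(D,\mathsf{closed})$ for $D\subseteq[m]$. The episode starts in the sink if $\theta=\bot$, and in $(\emptyset,\mathsf{open})$ if $\theta=s$.

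From $(D,\mathsf{open})$, an action $a\in[m]\setminus D$ leads to $(D\cup\{a\},\mathsf{closed})$ if $a=s$, and to $(D\cup\{a\},\mathsf{open})$ otherwise. Every other action leads to the sink. The sink and the closed states are absorbing. The expert always plays $s$.

Let $g^j=0$ at the sink, and let
$$g^j((D,\mathsf{closed}),a)=\mathbf 1\{j\notin D\},\qquad g^j((D,\mathsf{open}),a)=\mathbf 1\{a\in[m]\setminus D,\ j\notin D\cup\{a\}\}.$$
Type $j$ has reward $g^j$ at step $H$ and zero before.

**Realizability.** Every reachable open state has $s\notin D$. For $j\ne s$, the expert therefore earns $\mathbf 1\{j\notin D\}$ from it, which is the most that any policy can earn. Hence the expert is optimal and $Q^{\mathtt E}=g^j$.

**Hardness.** Condition on $\theta\neq\bot$ and fix the internal randomness of the policy. While the state is open, the policy follows a fixed sequence of actions that does not depend on $(j,s)$.

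To earn the reward without playing $s$, it would need $H\ge m-1$ distinct actions in $[m]\setminus\{j,s\}$, which is impossible. So it earns the reward only if its sequence reaches $s$ before any occurrence of $j$. By symmetry this has probability at most $1/2$.

The expected gap is at least $2\varepsilon$, and (8) gives $n^\star>\min\{A,H\}\log N/(16\varepsilon)$. ∎

### D.4 Proof of Theorem 4.1(c) (Arbitrary Experts)

**Parameters.** Let
$$q=10^4\varepsilon,\qquad K=\lceil qH\rceil,\qquad d=\min\{A-1,K\},\qquad \zeta=\tfrac18\sqrt{d/K},$$
$$m_0=d\big\lceil H/\sqrt{dK}\big\rceil,\qquad m=5m_0,\qquad\varphi=\frac{\zeta}{10m_0}.$$
Here $K$ is the maximum number of trades, $\zeta$ is their size and $\varphi$ is the fee. Since $d\le K\le H$,
$$8H\zeta\le m_0\le16H\zeta\le2H,\qquad \frac1{160H}\le\varphi\le\frac1{80H}.\tag{9}$$

**Transfer vectors.** Given accounts $y\in\mathbb R^m$, sort the types by $y_i$, breaking ties by index, and cut them into five groups of size $m_0$. Call the second, third and fourth groups $I_-$, $I_0$ and $I_+$. Split $I_0$, in sorted order, into blocks $B_1,\dots,B_d$ of size $m_0/d$.

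Let $\bar y_\pm$ be the mean of $y$ on $I_\pm$. For $i\in I_0$, fix $\lambda_i\in[0,1]$ with $y_i=(1-\lambda_i)\bar y_-+\lambda_i\bar y_+$. Writing $\mathbf 1_I$ for the indicator vector of $I$, define
$$v_i=-\mathbf 1_{\{i\}}+\frac{1-\lambda_i}{m_0}\mathbf 1_{I_-}+\frac{\lambda_i}{m_0}\mathbf 1_{I_+}.$$
By construction,
$$\langle v_i,\mathbf 1\rangle=0,\qquad\langle v_i,y\rangle=0.\tag{10}$$

**Market states.** A market state is a triple $x=(y,\kappa,\sigma)$. The integer $\kappa$ counts trades, and $\sigma\in\{\pm1\}^m$ is drawn uniformly and afresh at every step. Initially $y=0$ and $\kappa=0$.

The actions are $0,\dots,A-1$. If $\kappa<K$, an action $a\in[d]$ is a *trade* and produces
$$y'=y+\zeta\sum_{i\in B_a}\sigma_iv_i,\qquad\kappa'=\kappa+1.$$
In all other cases $(y',\kappa')=(y,\kappa)$. Only finitely many pairs $(y,\kappa)$ can arise, and we keep only those. Define
$$b_j(y,\kappa)=\tfrac12+y_j-\varphi\kappa,\qquad g^j(x,a)=b_j(y',\kappa').$$

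**The expert.** If $\theta=s\in I_0$, $\kappa<K$ and $\sigma_s=+1$, the expert trades in the block containing $s$. Otherwise it plays $0$. Averaging over $\sigma$,
$$\mathbb E_\sigma\,g^j\big(x,\pi_{\mathtt E}(x)\big)=b_j(y,\kappa)+D_j(y,\kappa,\theta),\tag{11}$$
where
$$D(y,\kappa,\theta)=\begin{cases}\frac12(\zeta v_s-\varphi\mathbf 1)&\text{if }\theta=s\in I_0\text{ and }\kappa<K,\\0&\text{otherwise.}\end{cases}$$
For $j\ne s$, the $j$th coordinate of $v_s$ lies in $[0,1/m_0]$. By (9), $H|D_j|\le H\zeta/(2m_0)\le1/16$ whenever $j\ne\theta$.

**Transitions and rewards.** After an action in a market state, the process moves with probability $H/(H+1)$ to a market state $(y',\kappa',\sigma')$. Otherwise it moves to an absorbing *exit state* $(y',\kappa',\theta)$.

At that exit state, for every action, $g^j$ equals
$$b_j(y',\kappa')-H\,D_j(y',\kappa',\theta),$$
clipped to $[0,1]$. Type $j$ has reward $g^j$ at step $H$ and zero before.

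**Values stay in $[0,1]$.** Let $V=\sum_{i\in B_a}\sigma_iv_i$. It has $m_0/d$ entries equal to $\pm1$. On $I_\pm$ it equals $\alpha_\pm/m_0$, for numbers with $|\alpha_-|+|\alpha_+|\le m_0/d$. It vanishes elsewhere. Hence $\|V\|_\infty\le1$ and $\|V\|_2^2\le2m_0/d$.

By (10), each trade raises $\|y\|_2^2$ by exactly $\zeta^2\|V\|_2^2$. So under every policy,
$$\sum_jy_j=0,\qquad\|y\|_2^2\le\frac{2K\zeta^2m_0}d=\frac{m_0}{32}.$$
If type $j$ is in one of the three middle groups, at least $m_0$ types have accounts of absolute value at least $|y_j|$. This gives $|y_j|\le1/\sqrt{32}$. Only those types move in a trade, and each moves by at most $\zeta\le1/8$. By induction, $|y_j|\le0.31$ for all types at all times.

We also have $\varphi\kappa\le1/80$. It follows that $b_j\in[0,1]$ for every $j$, and that clipping has no effect when $j\ne\theta$.

**Realizability.** Let $j\ne\theta$, and take action $a$ in a market state $x$ at a step $h<H$. By (11), the expected value of $g^j$ at the next state and the expert's action there is
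$$\frac H{H+1}(b_j+D_j)+\frac1{H+1}(b_j-HD_j)=b_j=g^j(x,a),$$
where $b_j$ and $D_j$ are evaluated at $(y',\kappa')$. The Bellman equations also hold at exit states and at step $H$. Hence $Q^{\mathtt E}=g^j$.

**Hardness.** Fix any policy, and let $T$ now denote the number of steps it spends in market states. The law of the states and actions during these steps does not depend on $(j,\theta)$.

Let $(y^h,\kappa_h)$ be the accounts and the counter at step $h$, with index $T+1$ for the pair produced by the last market action. Actions have no effect after exit. By (3), (11) and telescoping, the gap in the instance $(j,\theta)$ is
$$\mathbb E\Big[\sum_{h\le T}D_j(y^h,\kappa_h,\theta)-y^{T+1}_j+\varphi\,\kappa_{T+1}\Big].$$

Average this over $(j,\theta)$. The middle term vanishes because $\sum_jy_j=0$. For a fixed pair $(y,\kappa)$ with $\kappa<K$, the secret lies in $I_0$ with probability $q/5$. Given $\theta=s$, the type $j$ is uniform on the other $m-1$ types, and the coordinates of $v_s$ on those types sum to one. The average of $D_j$ is therefore
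$$\frac q{10}\Big(\frac\zeta{m-1}-\varphi\Big)\ge\frac{q\varphi}{10}.$$
So the expected gap is at least
$$\varphi\,\mathbb E\Big[\kappa_{T+1}+\frac q{10}\,\#\{h\le T:\kappa_h<K\}\Big].$$

The event $T=H$ has probability at least $1/e$. On it, either $\kappa_{T+1}=K\ge qH$, or $\kappa_h<K$ at all $H$ steps. By (9), the expected gap is at least
$$\frac{\varphi qH}{10e}\ge\frac q{1600e}\ge2\varepsilon.$$
The gadget is hard, and (8) and (9) give
$$n^\star>\frac{2H}q\sqrt{\frac dK}\,\log N.$$
If $d=K$, this is of order $H\log N/\varepsilon$. Otherwise $d=A-1\ge A/2$ and $2\le K\le2qH$. The bound is then at least $\sqrt{AH}\log N/q^{3/2}$.

**The term $1/\varepsilon^2$.** We use the small-bias example discussed by Chakraborty and Ma (2026). Let types and secrets lie in $\{1,2\}$, with $\mu_j(j)=\frac12+2\varepsilon$. There is one initial state, and later states record the first action. The expert's first action is $\theta$.

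Both $g^j$ and the terminal reward of type $j$ equal one if the first action is $j$, and zero otherwise. On average the expert earns $\frac12+2\varepsilon$, and any policy earns at most $\frac12$. The leakage is $\chi=16\varepsilon^2$, so Lemma D.1 gives $n^\star>\log N/(32\varepsilon^2)$.

Taking the larger of the two lower bounds proves (c). ∎

## Appendix E. Proof from Section 5

**Proof of Proposition 5.1.** If $n<32\log N$, the trivial bound $n$ suffices. Otherwise let $\eta=\sqrt{8\log N/n}\le1/2$ and $\beta=\eta/8$. With $z_h$, $\xi_h$ and $F$ as in Section 3.2, set
$$s_h=1-2\eta(1-z_{h-1})\in[0,1],\qquad u_h(a)=s_h\xi_h(a)+\tfrac\eta2\xi_h(a)^2.$$

Start from uniform weights $W$ and carry them across episodes. At every step, play a maximizer of $\sum_fW(f)u_h(a)$. After seeing $e_h$, multiply $W(f)$ by $1+\beta\Delta_h$, where $\Delta_h=u_h(e_h)-u_h(a_h)$.

We have $|\beta\Delta_h|\le1/2$, and the choice of $a_h$ ensures that the total weight never increases. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the candidate $f^\star$ satisfies
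$$\sum_{\text{episodes}}\ \sum_h(\Delta_h-\beta\Delta_h^2)\le\frac{\log N}\beta.\tag{12}$$

From $|u_h|\le\frac54|\xi_h|$ we get $\beta\Delta_h^2\le\frac\eta2\big(\xi_h(e_h)^2+\xi_h(a_h)^2\big)$. Therefore
$$\Delta_h-\beta\Delta_h^2\ge s_h\xi_h(e_h)-\big(F(z_h)-F(z_{h-1})\big).$$
Over one episode, the right side sums to at least $\sum_hs_h\xi_h(e_h)+1-z_H-\eta$. By (2), this has expectation at least $J^{\mathtt E}-\mathbb ER-\eta$. Substituting into (12),
$$\mathbb E\sum_k(J^{\mathtt E}-R_k)\le\frac{8\log N}\eta+\eta n\le6\sqrt{n\log N}.\qquad∎$$
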